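\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Switching-Gain Regulation of Feedforward Nonlinear Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the global regulation theorem of Fan, Zhang, Feng, and Li. The theorem concerns feedforward systems of order $n$ with growth rate $\theta\gamma(u)(1+|y|^p)$, where $\theta$ is an unknown constant, $\gamma$ is a known continuous function, and $p\in[0,1/n)$ is known. The controller, the switching logic, and the assumptions are unchanged. An elementary lemma shows that the state of a chain of integrators with linearly bounded feedforward perturbations tends to zero whenever its input and output are square integrable. This lemma replaces the second scaling, the second Lyapunov function, and the use of Barbalat's lemma in the original proof. The argument also shows that the same controller tolerates square-integrable additive disturbances with no change to its logic.
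\end{abstract}

\begin{IEEEkeywords}
Detectability, feedforward nonlinear systems, global regulation, logic-based switching, output feedback.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} a feedforward system, each state is driven mainly by the input and by the states that lie between it and the input. Global controllers for such systems are usually obtained either by \emph{recursive designs}, such as nested saturations and forwarding \cite{Teel,MP}, or by \emph{gain scaling}, in which a linear controller is slowed down until it dominates the nonlinearities. If the growth rate is unknown, the gain must be found online. It can be updated continuously \cite{LZL}, or at discrete moments by logic-based switching (LBS) \cite{FB,HLM}.

Fan, Zhang, Feng, and Li \cite{FZFL} took the second route. Their switching adaptive output feedback (SAOF) controller handles a growth rate that involves an unknown constant, the input, and the output. Their proof, the only one known to us, first shows that switching stops. The final gain need not dominate the nonlinearities, however, and the logic sees only measured signals. The unmeasured states therefore need a separate argument. For this purpose, \cite{FZFL} rescales the observer error by a second, unknown gain, much as in \cite{LL}. It then constructs a second Lyapunov function, derives pointwise and integral bounds, and applies Barbalat's lemma. This raises a question: \emph{can the convergence of the unmeasured states be read directly from the plant equations?}

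It can. A state that is nearly constant over a long time window is integrated by its neighbor into something much larger than itself. Consequently, no state can remain comparable with the largest value that the state norm has taken so far. This article contributes the following.

\begin{itemize}
\item \emph{\textbf{Regarding the proof}}: We prove \cite[Theorem~1]{FZFL} in full with one scaling and one Lyapunov function. The observation above, stated as Lemma~\ref{lem}, gives boundedness and convergence together, for both the plant and the observer. We use only standard facts on Lyapunov equations, on existence and continuation of solutions, and Gronwall's inequality.
\item \emph{\textbf{Regarding disturbances}}: In \cite[Theorem~2]{FZFL}, whose proof is omitted there, a modified logic is used against bounded, square-integrable disturbances. We prove that theorem and show that neither the modification nor the boundedness is needed.
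\end{itemize}

The design in Section~\ref{sec:control} belongs to \cite{FZFL}, and our proof that switching stops is a condensed form of theirs. Concluding an adaptive argument by detectability is a principle developed in \cite{Morse,HM}. Lemma~\ref{lem} combines two classical devices: the window estimate behind Landau's inequality \cite{Landau} (see also \cite{FW}), and the comparison of signals with their running suprema \cite{NAS}.

Section~\ref{sec:prelim} proves the lemma and states the problem. Section~\ref{sec:control} recalls the controller and proves the theorem. Disturbances are treated in Section~\ref{sec:dist}, the two proofs are compared in Section~\ref{sec:comp}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{A Detectability Lemma}

Throughout, $\|\cdot\|$ is the Euclidean norm, empty sums are zero, and differential relations hold almost everywhere.

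\begin{lemma}\label{lem}
Let $v:[\tau,\infty)\to\mathbb{R}^n$ be locally absolutely continuous, and put $v_{n+1}=0$. Suppose that
\begin{equation}\label{chain}
|\dot v_i-v_{i+1}|\le K\sum_{j=i+2}^{n}|v_j|+d(t),\quad i=1,\ldots,n,
\end{equation}
where $K\ge0$ is a constant and $d\ge0$. If $v_1$ and $d$ belong to $L^2[\tau,\infty)$, then $v(t)\to0$ as $t\to\infty$.
\end{lemma}

\begin{IEEEproof}
Let $S(t)=1+\max_{\tau\le s\le t}\|v(s)\|$. We show by downward induction on $i$ that $v_i(t)=o(S(t))$ as $t\to\infty$. Assume this for all $j>i$, which is no condition when $i=n$.

Fix $h>0$ and let $I=[t-h,t]$. By the Cauchy--Schwarz inequality, $\int_I d$ and $\int_I|v_1|$ tend to zero. Since $S$ is nondecreasing, $\int_I|v_j|=o(S(t))$ for $j>i$. Row $i$ of \eqref{chain} thus gives $\int_I|\dot v_i|=o(S(t))$, and so
\[
h\,v_i(t)=\int_I v_i+o(S(t)).
\]
For $i=1$ this proves the claim. For $i>1$, integrating row $i-1$ over $I$ turns it into
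\[
h\,v_i(t)=v_{i-1}(t)-v_{i-1}(t-h)+o(S(t)).
\]
Hence $\limsup_{t\to\infty}|v_i(t)|/S(t)\le2/h$. As $h$ is arbitrary, the induction is complete.

Choose $T$ such that $\|v\|\le S/2$ on $[T,\infty)$. Then $S(t)\le\max\{S(T),1+S(t)/2\}$. So $S$ is bounded, and $v=o(S)$ means $v\to0$.
\end{IEEEproof}

\subsection{Problem Formulation}

The plant is
\begin{equation}\label{plant}
\left\{
\begin{aligned}
\dot x_i&=x_{i+1}+f_i(t,x,u),\quad i=1,\ldots,n-1,\\
\dot x_n&=u,\qquad y=x_1,
\end{aligned}\right.
\end{equation}
with state $x\in\mathbb{R}^n$, input $u\in\mathbb{R}$, and measured output $y$. The unknown functions $f_i$ are piecewise continuous in $t$ and continuous in $(x,u)$.

\begin{assumption}\label{ass}\rm
For $i=1,\ldots,n-1$,
\begin{equation}\label{growth}
|f_i|\le\theta\gamma(u)(1+|y|^p)\Big(\sum_{j=i+2}^{n}|x_j|+|u|\Big).
\end{equation}
The constant $\theta\ge0$ is unknown. The continuous function $\gamma\ge0$ and the exponent $p\in[0,1/n)$ are known.
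\end{assumption}

\emph{Global regulation} means that, for all initial conditions, every maximal closed-loop solution exists on $[0,\infty)$, the closed-loop signals are bounded, and the plant and observer states tend to zero. Solutions are taken in the sense of Carath\'eodory and need not be unique.

\section{Switching Adaptive Output Feedback Control}\label{sec:control}

\subsection{The SAOF Controller}

Choose $a,b\in\mathbb{R}^n$ such that $s^n+a_1s^{n-1}+\cdots+a_n$ and $s^n+b_ns^{n-1}+\cdots+b_1$ are Hurwitz. Let $0=t_1\le t_2\le\cdots$ be the switching moments. On $[t_m,t_{m+1})$ the gain is a constant $r_m\ge1$, and the observer is
\begin{equation}\label{obs}
\left\{
\begin{aligned}
\dot{\hat x}_i&=\hat x_{i+1}+a_ir_m^{-i}(y-\hat x_1),\quad i<n,\\
\dot{\hat x}_n&=u+a_nr_m^{-n}(y-\hat x_1).
\end{aligned}\right.
\end{equation}
The control and the scaled variables are
\begin{equation}\label{ctrl}
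u=-b^{\mathrm T}\eta,\qquad
\eta_i=\frac{\hat x_i}{r_m^{n-i+1}},\qquad
\varepsilon_i=\frac{x_i-\hat x_i}{r_m^{n-i+1}}.
\end{equation}
Let $\Delta$ be the $n\times n$ upper shift matrix and $e_i$ the $i$th unit vector. Then $\xi=[\eta^{\mathrm T},\varepsilon^{\mathrm T}]^{\mathrm T}$ satisfies
\begin{equation}\label{loop}
\dot\xi=\frac{\Xi\xi}{r_m}+\Theta,\qquad
\Xi=\begin{bmatrix}\Delta-e_nb^{\mathrm T}&ae_1^{\mathrm T}\\0&\Delta-ae_1^{\mathrm T}\end{bmatrix},
\end{equation}
where $\Theta_{n+i}=f_i/r_m^{n-i+1}$ for $1\le i<n$, and the other entries of $\Theta$ vanish.

\subsection{The Lyapunov Function}

Both diagonal blocks of $\Xi$ are Hurwitz, so there is $P=P^{\mathrm T}>0$ with $\Xi^{\mathrm T}P+P\Xi\le-I_{2n}$. Let $\lambda$ and $\Lambda$ be its least and greatest eigenvalues. For a design constant $\varsigma>0$, set
\[
V=\xi^{\mathrm T}P\xi,\qquad
\vartheta=\varsigma^{-1}\big(1+\gamma(u)(1+|y|^p)\big).
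\]
For $i<n$ and $j\ge i+2$, \eqref{ctrl} gives
\[
\frac{|x_j|}{r_m^{n-i+1}}\le\frac{|\eta_j+\varepsilon_j|}{r_m^2},\qquad
\frac{|u|}{r_m^{n-i+1}}\le\frac{\|b\|\|\xi\|}{r_m^2}.
\]
By \eqref{growth}, therefore, $2\Lambda\|\Theta\|\le c\vartheta\|\xi\|/r_m^2$, where $c=2\Lambda\theta\varsigma\sqrt n(\sqrt{2n}+\|b\|)$. It follows that
\begin{equation}\label{V1}
\dot V\le-\frac1{r_m}\Big(1-\frac{c\vartheta}{r_m}\Big)\|\xi\|^2.
\end{equation}

As in \cite{FZFL}, the logic may use any known positive nondecreasing function $\phi$ such that the derivative of $V$ along the vector field \eqref{loop} obeys
\begin{equation}\label{V2}
\dot V\le-\frac1{r_m}\Big(1-\frac{c'\phi(V)}{r_m^{1-np}}\Big)\|\xi\|^2,
\end{equation}
with a possibly unknown constant $c'\ge0$ independent of $m$. Such functions exist. Indeed, $|u|\le\|b\|\sqrt{V/\lambda}$ and $|y|\le r_m^n\sqrt{2V/\lambda}$, so $\vartheta\le r_m^{np}\phi_0(V)$ for
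\[
\phi_0(s)=\varsigma^{-1}\Big(1+\big(1+(2s/\lambda)^{p/2}\big)\max_{|w|\le\|b\|\sqrt{s/\lambda}}\gamma(w)\Big).
\]
Thus \eqref{V1} implies \eqref{V2} with $\phi=\phi_0$ and $c'=c$.

\subsection{The Switching Mechanism}

(I) \emph{Initialization}: Fix $r_0\ge1$ and positive sequences $\bar\sigma_m\uparrow\infty$, $\underline\sigma_m\downarrow0$, and $\mu_m$.

(II) \emph{Switching Logic}: At $t_m$, compute
\begin{gather}
J_m=\sum_{q<m}\int_{t_q}^{t_{q+1}}\frac{\vartheta}{r_q^2}\,ds,\qquad
\omega_m=\bar\sigma_m^m e^{\bar\sigma_mJ_m},\label{omega}\\
r_m=\max\big\{r_{m-1},\,\bar\sigma_m\phi(\omega_m)^{1/(1-np)}\big\}.\label{gain}
\end{gather}
With $z=\|\eta\|^2+\varepsilon_1^2$, monitor the signal
\begin{equation}\label{chi}
\chi_m(t)=\underline\sigma_mz(t)+\frac{k_m}{r_m}\int_{t_m}^tz\,ds,\qquad
k_m=\frac{\phi(\omega_m)}{r_m^{1-np}}.
\end{equation}
The moment $t_{m+1}$ is the infimum of the times $t>t_m$ at which
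\begin{equation}\label{test}
\chi_m(t)\tanh\big(\chi_m(t)/\mu_m\big)\ge\omega_m.
\end{equation}
The states $x$ and $\hat x$ are not reset at a switch.

For each fixed gain, the closed-loop vector field satisfies the Carath\'eodory conditions and is bounded on bounded sets. Hence solutions exist locally and can be continued while they stay bounded. If \eqref{test} never occurs while the solution with gain $r_m$ exists, we call $m$ the \emph{last index}.

\subsection{Main Result}

\begin{theorem}[{\cite[Theorem 1]{FZFL}}]\label{thm}
Under Assumption~\ref{ass}, the controller \eqref{obs}--\eqref{ctrl} with the logic \eqref{omega}--\eqref{test} achieves global regulation of \eqref{plant}. Specifically, every maximal solution has finitely many switches and exists on $[0,\infty)$; the signals $x$, $\hat x$, $\xi$, $u$, $r_m$, $\omega_m$, and $\chi_m$ are bounded; and $x(t),\hat x(t)\to0$.
\end{theorem}

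\begin{IEEEproof}
\emph{Step 1: There is a last index.} Suppose not. Below, $V(t_m)$ is evaluated with the gain $r_m$. Between switches, \eqref{V1} gives $\dot V\le(c/\lambda)(\vartheta/r_m^2)V$. At a switch no entry of $\xi$ grows in modulus, so $V$ grows by a factor of at most $\Lambda/\lambda$. Hence
\[
V(t_m)\le V(0)(\Lambda/\lambda)^{m-1}e^{cJ_m/\lambda}<\omega_m
\]
as soon as $\bar\sigma_m>\max\{V(0),\Lambda/\lambda,c/\lambda\}$. Also, $k_m\le\bar\sigma_m^{-(1-np)}\to0$ by \eqref{gain}. Fix $m$ with $V(t_m)<\omega_m$, $(c'+1)k_m\le1$, and $\underline\sigma_m\le\lambda$.

On $[t_m,t_{m+1}]$, using the gain $r_m$ throughout, put
\[
W(t)=V(t)+\frac{k_m}{r_m}\int_{t_m}^t\|\xi\|^2ds\ \ge\ \max\{V(t),\chi_m(t)\}.
\]
Wherever $W\le\omega_m$, we have $\phi(V)\le\phi(\omega_m)$, and \eqref{V2} yields
\[
r_m\dot W\le-\big(1-(c'+1)k_m\big)\|\xi\|^2\le0.
\]
Since $W(t_m)<\omega_m$, the function $W$ never reaches $\omega_m$. But \eqref{test} holds at $t_{m+1}$ by continuity, and it forces $W\ge\chi_m\ge\omega_m$ there. This is a contradiction.

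\emph{Step 2: The states converge.} Let $M$ be the last index, and let $[0,t_f)$ be the interval of existence. The test \eqref{test} fails on $(t_M,t_f)$, and $s\tanh(s/\mu_M)\to\infty$ as $s\to\infty$. So $\chi_M$ is bounded, which means that $z$ is bounded and integrable on $[t_M,t_f)$. Therefore $\hat x$, $u$, and $y=r_M^n(\eta_1+\varepsilon_1)$ are bounded and square integrable there.

By \eqref{growth}, $v=x$ now satisfies \eqref{chain} with
\[
K=\sup_{[t_M,t_f)}\theta\gamma(u)(1+|y|^p)<\infty,\qquad d=(K+1)|u|.
\]
This bound is linear in $x$, so Gronwall's inequality excludes finite escape, and $t_f=\infty$. Lemma~\ref{lem} gives $x\to0$.

By \eqref{obs}, $v=\hat x$ satisfies \eqref{chain} with $K=0$ and $d=|u|+\|a\||y-\hat x_1|$. Lemma~\ref{lem} gives $\hat x\to0$. Finally, $x$ and $\hat x$ are continuous and only finitely many indices occur, so all the listed signals are bounded.
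\end{IEEEproof}

\section{Disturbance Tolerance}\label{sec:dist}

Now add an unknown disturbance $\varpi=[\varpi_1,\ldots,\varpi_n]^{\mathrm T}$:
\begin{equation}\label{dplant}
\left\{
\begin{aligned}
\dot x_i&=x_{i+1}+f_i(t,x,u)+\varpi_i(t),\quad i<n,\\
\dot x_n&=u+\varpi_n(t),\qquad y=x_1.
\end{aligned}\right.
\end{equation}
For bounded $\varpi\in L^2$, \cite{FZFL} modifies the logic in three places. It multiplies $\omega_m$ by $t_m+1$, multiplies the second entry of the maximum in \eqref{gain} by $2^{1/(1-np)}$, and adds $1$ to the right side of \eqref{test}.

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass} hold and let $\varpi\in L^2[0,\infty)$. Then the conclusions of Theorem~\ref{thm} hold for \eqref{dplant}, with either the original or the modified logic.
\end{theorem}

\begin{IEEEproof}
The disturbance adds to $\dot\xi$ a vector of norm at most $\|\varpi\|/r_m$. It therefore adds to $\dot V$ at most
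\[
\frac{2\Lambda\|\xi\|\|\varpi\|}{r_m}\le\frac{\|\xi\|^2}{2r_m}+2\Lambda^2\|\varpi\|^2.
\]
Put $U(t)=V(t)+2\Lambda^2\int_t^\infty\|\varpi\|^2ds$. Then \eqref{V1} and \eqref{V2} hold with $\dot U$ on the left and with $1/2$ in place of the leading $1$ in the parentheses. Moreover, $U\ge V$, and $U$ grows by a factor of at most $\Lambda/\lambda$ at a switch.

Both logics satisfy $\omega_m\ge\bar\sigma_m^me^{\bar\sigma_mJ_m}$ and $k_m\le\bar\sigma_m^{-(1-np)}$, and both switch only when $\chi_m\ge\omega_m$. If there were no last index, Step~1 would thus give an $m$ with $U(t_m)<\omega_m$, $(c'+1)k_m\le1/2$, and $\underline\sigma_m\le\lambda$. The function $W=U+(k_m/r_m)\int_{t_m}^t\|\xi\|^2ds$ then leads to the same contradiction. Step~2 applies with $d=(K+1)|u|+\|\varpi\|$ for the plant and is otherwise unchanged.
\end{IEEEproof}

\section{Example and Comparisons}\label{sec:comp}

The following example shows why Lemma~\ref{lem} uses long windows.

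\begin{example}\rm
Let $n=3$, $\theta>0$, $f_2=0$, and $f_1=-\min\{t-\theta,\theta\}\,x_3$. Assumption~\ref{ass} holds with $\gamma=1$ and $p=0$. For $u=0$ and $x(0)=[0,-\theta,1]^{\mathrm T}$, we get $x_3=1$, $x_2=t-\theta$, and $y=0$ on $[0,2\theta]$. A nonzero state can therefore be invisible for a time proportional to the unknown constant. Letting $h\to\infty$ removes any need to estimate this time.
\end{example}

Table~\ref{tab} compares the two proofs of Theorem~\ref{thm}. The original proof obtains an $L^2$ bound on the unmeasured errors along the way. That bound is not part of the theorem, and we neither use nor derive it.

\begin{table}[t]
\caption{Ingredients of the two proofs.}\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Ingredient & \cite{FZFL} & This article\\
\midrule
Scalings & Two & One\\
Lyapunov matrices & Two & One\\
Auxiliary unknown gain & Used & Not used\\
$L^2$ bound on unmeasured errors & Used & Not used\\
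Quantitative bound on $\tanh$ & Used & Not used\\
Exclusion of finite escape & Every interval & Last interval\\
Convergence argument & Barbalat & Lemma~\ref{lem}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

The regulation theorem of \cite{FZFL} has been reduced to two facts. The logic stops switching, which leaves the input and output bounded and square integrable. Under Assumption~\ref{ass}, the feedforward structure alone then forces the state to zero. Both facts persist under square-integrable additive disturbances.

\begin{thebibliography}{12}

\bibitem{Teel}
A. R. Teel, ``A nonlinear small gain theorem for the analysis of control systems with saturation,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~9, pp.~1256--1270, 1996.

\bibitem{MP}
F. Mazenc and L. Praly, ``Adding integrations, saturated controls, and stabilization for feedforward systems,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~11, pp.~1559--1578, 1996.

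\bibitem{LZL}
H. Li, X. Zhang, and S. Liu, ``An improved dynamic gain method to global regulation of feedforward nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~6, 2022.

\bibitem{FB}
M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~12, pp.~1097--1103, 1986.

\bibitem{HLM}
J. P. Hespanha, D. Liberzon, and A. S. Morse, ``Overcoming the limitations of adaptive control by means of logic-based switching,'' \emph{Syst. Control Lett.}, vol.~49, pp.~49--65, 2003.

\bibitem{FZFL}
D. Fan, X. Zhang, G. Feng, and H. Li, ``Global regulation of feedforward nonlinear systems: A logic-based switching gain approach,'' arXiv:2406.19718, 2024.

\bibitem{LL}
H. Lei and W. Lin, ``Universal adaptive control of nonlinear systems with unknown growth rate by output feedback,'' \emph{Automatica}, vol.~42, no.~10, pp.~1783--1789, 2006.

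\bibitem{Morse}
A. S. Morse, ``Towards a unified theory of parameter adaptive control: Tunability,'' \emph{IEEE Trans. Autom. Control}, vol.~35, no.~9, pp.~1002--1012, 1990.

\bibitem{HM}
J. P. Hespanha and A. S. Morse, ``Certainty equivalence implies detectability,'' \emph{Syst. Control Lett.}, vol.~36, pp.~1--13, 1999.

\bibitem{Landau}
E. Landau, ``Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen,'' \emph{Proc. London Math. Soc.}, ser.~2, vol.~13, pp.~43--49, 1913.

\bibitem{FW}
B. Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' \emph{Amer. Math. Monthly}, vol.~123, no.~8, 2016; arXiv:1411.1611.

\bibitem{NAS}
K. S. Narendra, A. M. Annaswamy, and R. P. Singh, ``A general approach to the stability analysis of adaptive systems,'' \emph{Int. J. Control}, vol.~41, no.~1, pp.~193--216, 1985.

\end{thebibliography}

\end{document}
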